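\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Instance-Optimal Interpolation by Deep ReLU Neural Networks\\ at Irregularly Spaced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the size of an interpolating deep ReLU network depends on the geometry of the individual dataset. Let $h(X)$ be the largest $h$ such that $X$ contains $h$ pairs of points, each $2^h$ times shorter than its distance to the other pairs. For $N$ points in $\R^d$ with aspect ratio at most $2^{2^{\sqrt N}}$, we show that $O(d+\sqrt N+h(X))$ parameters suffice to fit arbitrary binary labels, and that this many are necessary after an exponentially small relative perturbation of the distances. In this range, the close pairs behind the known $\Omega(N)$ lower bound are therefore the only obstruction to bit extraction. For example, the vertices of any shape-regular mesh, however strongly refined, need only $O(\sqrt N)$ parameters. Turning to approximation, we show that deep ReLU networks double the rate of adaptive piecewise polynomial approximation for every function. We then find their exact rates for rearrangement-invariant refinements of Sobolev spaces at the embedding endpoint, where super-approximation holds if and only if a condition of $L\log L$ type is satisfied.
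\end{abstract}

\section{Introduction}
Deep neural networks can fit many more labels than they have parameters. The same mechanism lets them approximate smooth functions at twice the classical rate \cite{yarotsky,lu,siegelrates}. Both effects are well understood on regular grids, and both can fail at irregularly spaced points \cite{siegel}. In this work we determine which kinds of irregularity cause the failure.

We first fix notation. Let $\sigma(t)=\max(0,t)$. For a vector of widths $\mathbf W=(w_1,\dots,w_L)$, let $\Upsilon^{\mathbf W}(\R^d)$ consist of the functions
\[
A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,
\]
where $A_i:\R^{w_i}\to\R^{w_{i+1}}$ is affine, $w_0=d$ and $w_{L+1}=1$. The number of parameters is $P(\mathbf W)=\sum_{i=0}^L(w_i+1)w_{i+1}$, and their magnitudes are unrestricted. Let $\Upsilon_P$ be the union of these classes over $P(\mathbf W)\le P$. For a set $X\subset\R^d$ of $N\ge2$ points and an integer $K\ge2$, put
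\[
P_K(X)=\min\{P:\ \text{every map $X\to\{0,\dots,K-1\}$ is the restriction of some $f\in\Upsilon_P$}\}.
\]
The aspect ratio $\Delta(X)$ is the largest distance in $X$ divided by the smallest. Logarithms are to base two.

It is classical that $O(d+N)$ parameters always suffice (see \cite{baum,siegel}), and Sontag \cite{sontag} showed that a linear number is needed to handle all datasets. Better bounds are known for points in the unit ball which are separated by a distance $\delta$. They rest on the bit-extraction technique of \cite{bmm,bhlm}. Park, Lee, Yun and Shin \cite{park} obtained a sublinear bound. Vardi, Yehudai and Shamir \cite{vardi} reached $O(\sqrt{N\log N})$ when $d$ is fixed and $K$ and $1/\delta$ are polynomial in $N$. Recently Yang and Yang \cite{yangyang} proved the bound $O(\sqrt{N\log(K/\delta)})$ in fixed dimension, along with lower bounds in terms of width and depth. None of these upper bounds improves on $O(N)$ when $\delta$ is exponentially small. Indeed, Siegel \cite{siegel} proved that some datasets with $\delta=e^{-cN}$ require $\Omega(N)$ parameters, and asked for the precise dependence on $N$ and $\delta$.

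The separation distance says little about an individual dataset, since it is determined by a single pair of points. The hard datasets of \cite{siegel} have a stronger property: they consist of many pairs, each very short compared with its distance to the others. We say that pairs $(a_1,b_1),\dots,(a_k,b_k)$ with $a_j\ne b_j$ are \emph{$k$ twins} if
\begin{equation}\label{twins}
|a_i-a_j|\ge 2^k|a_j-b_j|\qquad\text{for all }i\ne j.
\end{equation}
The \emph{twin number} $h(X)$ is the largest $k$ such that $X$ contains $k$ twins. For $k\ge2$ the open balls
\begin{equation}\label{balls}
B_j=B\big(a_j,\,2^{k-1}|a_j-b_j|\big)
\end{equation}
are disjoint and $b_j\in B_j$. Hence $1\le h(X)\le N/2$.

Our main result is that the twin number governs the cost of interpolation. By an \emph{$\varepsilon$-perturbation} of $X$ we mean its image under a map $X\to\R^d$ which multiplies each distance by a factor in $[1-\varepsilon,1+\varepsilon]$.

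\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following holds for all $d\ge1$, $K\ge2$ and every set $X\subset\R^d$ of $N\ge2$ points. We have
\begin{equation}\label{upper}
P_K(X)\le C\Big(d+\min\big\{N,\ \sqrt{N\log K}+h(X)+\log\log(4\Delta(X))\big\}\Big),
\end{equation}
and this bound is attained by networks of width at most $C$. Conversely, $X$ has a $2^{-\sqrt N/4}$-perturbation $X'$ with
\begin{equation}\label{lower}
P_K(X')\ge c\Big(d+\min\big\{N,\ \sqrt{N\log K}+h(X)\big\}\Big).
\end{equation}
In particular, if $\Delta(X)\le 2^{2^{\sqrt N}}$ and $2^{-\sqrt N/4}\le\varepsilon\le1/2$, then the maximum of $P_K(X')$ over all $\varepsilon$-perturbations $X'$ of $X$ is within absolute constant factors of
\[
d+\min\big\{N,\ \sqrt{N\log K}+h(X)\big\}.
\]
\end{theorem}

The lower bound localizes the argument of \cite{siegel}. The upper bound is an inverse theorem for that argument: unless its aspect ratio is doubly exponential, a dataset which needs $P\gg d+\sqrt N$ parameters for binary labels must contain $\Omega(P)$ twins.

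Neither qualification in Theorem \ref{main} can be dropped. Sets with special arithmetic structure can be easier than their perturbations, and the term $\log\log(4\Delta)$ is of the correct order for some sets with $h(X)=1$. We give examples at the end of Section \ref{sec2}. There we also check that, for $\delta\le1/N$, the worst case over $\delta$-separated subsets of the unit ball is of order
\begin{equation}\label{worst}
d+\min\big\{N,\ \sqrt{N\log K}+\log(1/\delta)\big\}.
\end{equation}

Many natural datasets are far easier than this worst case. Let $\rho(x)$ be the distance from $x\in X$ to the nearest other point of $X$, and let $\gamma\ge1$. We call $X$ \emph{$\gamma$-graded} if one can pass from any of its points to any other along a chain $x_0,x_1,\dots$ in $X$ with $|x_{i+1}-x_i|\le\gamma\rho(x_i)$. The set $\{1,\frac12,\dots,2^{1-N}\}$ is $2$-graded. The vertex set of a conforming shape-regular triangulation of a convex polytope is $\gamma$-graded with $\gamma$ depending only on $d$ and the shape constant, since every edge at a vertex $x$ has length comparable to $\rho(x)$. Such sets can have exponentially small separation.

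\begin{corollary}\label{graded}
If $X$ is $\gamma$-graded, then $P_K(X)\le C\big(d+\sqrt{N\log(K\gamma)}\big)$ for an absolute constant $C$.
\end{corollary}
\begin{proof}
Let $a\ne b$ be points of $X$ and consider a chain without repetitions starting at $x_0=a$. We have $\rho(a)\le|a-b|$ and $\rho(x_i)\le|x_i-a|$ for $i\ge1$. By induction, $|x_i-a|\le(1+\gamma)^i|a-b|$. Taking a closest pair for $a,b$ gives $\Delta(X)\le2(1+\gamma)^N$. If $h=h(X)\ge2$, then a chain from $a_j$ to another twin visits at least $(h-1)/\log(1+\gamma)$ points before leaving the ball \eqref{balls}. These balls are disjoint, so $h(h-1)\le N\log(1+\gamma)$. Now apply \eqref{upper}.
\end{proof}

We next turn to approximation on $\Omega=[0,1]^d$. For $1\le p\le\infty$ and $P\ge d+3$ (so that $\Upsilon_P$ is nonempty), let
\[
E_P(f)_p=\inf_{F\in\Upsilon_P}\|f-F\|_{L_p(\Omega)}.
\]
If $1/q-1/p<s/d$, then the worst-case error on the unit ball of the Sobolev space $W^s(L_q(\Omega))$ is of order $P^{-2s/d}$ \cite{yarotsky,lu,siegelrates}. This is called super-approximation; see \cite{yang,nagler} for general widths and depths. Siegel \cite{siegel} showed that it fails at the endpoint $s=d$, $q=1$, $p=\infty$, and asked about the endpoints with $p<\infty$.

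Corollary \ref{graded} suggests that local refinement is not the cause of this failure. Fix an integer $s\ge1$. Let $e_n(f)_p$ be the infimum of the $L_p$-errors of approximating $f$ by piecewise polynomials of degree less than $s$, over all partitions of $\Omega$ into at most $n$ dyadic cubes of arbitrary sizes.

\begin{theorem}\label{adaptive}
Let $r>0$ and $f\in L_p(\Omega)$, with $f$ continuous if $p=\infty$. If $\|f\|_{L_p(\Omega)}\le M$ and $e_n(f)_p\le Mn^{-r}$ for all $n\ge1$, then
\[
E_P(f)_p\le C(d,s,p,r)\,MP^{-2r}.
\]
\end{theorem}

Earlier emulations of finite element and adaptive methods, such as \cite{he,liu}, spend at least one parameter per cell. Theorem \ref{adaptive} requires no Sobolev regularity. It implies super-approximation on $W^s(L_q(\Omega))$, because $e_n(f)_p=O(n^{-s/d})$ when $1/q-1/p<s/d$ by a theorem of Birman and Solomyak \cite{birman}.

Finally, we consider the endpoint
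\begin{equation}\label{endpoint}
\frac1q-\frac1p=\frac sd,\qquad 1\le q<p\le\infty,\qquad q=1\text{ if }p=\infty,
\end{equation}
where $W^s(L_q(\Omega))$ still embeds into $L_p(\Omega)$, and into $C(\Omega)$ if $p=\infty$ \cite{adams}. Let $g^*$ denote the decreasing rearrangement of $|g|$, and put
\[
\theta=\frac{sq}d=1-\frac qp,\qquad g_f=|f|^q+\sum_{|\alpha|=s}|D^\alpha f|^q,\qquad I_P(g)=\int_0^1g^*(u)\min\{P,\log(2/u)\}^\theta\,du.
\]

\begin{theorem}\label{ri}
Assume \eqref{endpoint}. Every $f\in W^s(L_q(\Omega))$ satisfies
\begin{equation}\label{riupper}
E_P(f)_p\le CP^{-2s/d}I_P(g_f)^{1/q}.
\end{equation}
Moreover, for every rearrangement-invariant Banach function space $Y$ on $\Omega$,
\begin{equation}\label{risharp}
\sup_{\|g_f\|_Y\le1}E_P(f)_p\asymp P^{-2s/d}\sup_{\|g\|_Y\le1}I_P(g)^{1/q}.
\end{equation}
All constants depend only on $d$, $s$ and $q$.
\end{theorem}

For example, let $Y=L(\log L)^b$ with $b\ge0$, normed by $\int_0^1g^*(u)\log^b(2/u)\,du$. Comparing the two weights, and testing on indicators of sets of measure $2^{-P}$ and $1$, gives $\sup_{\|g\|_Y\le1}I_P(g)\asymp P^{\max(\theta-b,0)}$. The rate in \eqref{risharp} is then
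\[
P^{-s/d-\min\{b/q,\ s/d\}}.
\]
The case $b=0$ is the question in \cite{siegel}, and every exponent between $s/d$ and $2s/d$ occurs. For general $Y$, monotone convergence shows that \emph{super-approximation holds if and only if $Y$ embeds into $L(\log L)^\theta$}. For uniform approximation with $s=d$, the condition is that the derivatives of order $d$ be bounded in $L\log L$. When $d=1$, this condition is familiar from adaptive piecewise constant approximation \cite[Section 3.3]{devore}.

Theorem \ref{main} is proved in Section \ref{sec2}, and Theorems \ref{adaptive} and \ref{ri} are proved in Section \ref{sec3}.

\section{Proof of the Main Result}\label{sec2}
The idea of the upper bound is that the points of $X$ can be told apart by floating-point numbers with about $h(X)$ significant bits, measured from at most $h(X)$ origins. A network can compute these numbers cheaply and then retrieve the labels by hashing.

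We describe our networks as programs. A \emph{program} with $\nu$ registers acts on a vector $v\in\R^\nu$, which initially holds the input followed by zeros. It is a finite list of instructions
\[
\text{if }\Lambda(v)\ge0\text{ then }v\leftarrow A(v),
\]
where $\Lambda$ and $A$ are affine with arbitrary real coefficients. Its \emph{length} is the number of instructions, and its output is the final content of the first register. Using spare registers as flags, we can test any fixed Boolean combination of affine inequalities with $O(1)$ instructions. Spare registers are reused, and in this section $\nu$ is always an absolute constant.

\begin{lemma}\label{compile}
Let $G:\R^n\to\R$ be computed by a program of length $\ell$ with $\nu$ registers, and let $S\subset\R^n$ be bounded. There is a finite family $\mathcal L$ of nonconstant affine functions on $\R^n$ with the following property. For every sufficiently small $\tau>0$ there is a ReLU network $G_\tau$ of width $O(\nu)$ and depth $O(\ell)$ such that $G_\tau(x)=G(x)$ whenever $x\in S$ and $\Lambda(x)\notin(-\tau,0)$ for all $\Lambda\in\mathcal L$.
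\end{lemma}
\begin{proof}
Once the outcomes of the earlier tests are fixed, the registers and the next tested quantity are affine functions of $x$. Only finitely many functions arise in this way. Let $\mathcal L$ consist of the nonconstant tested ones, and take $\tau$ smaller than the modulus of every nonzero constant one. Let $B$ bound all entries of $A(v)-v$ which occur for inputs in $S$.

An instruction replaces $v$ by $v+H\cdot(A(v)-v)$, where $H\in\{0,1\}$ is the outcome of its test. If $\Lambda(v)\notin(-\tau,0)$ and $|u|\le B$, then
\[
H=\tau^{-1}\big(\sigma(\Lambda(v)+\tau)-\sigma(\Lambda(v))\big),\qquad Hu=\sigma\big(u+B(2H-1)\big)-BH.
\]
Together with $t=\sigma(t)-\sigma(-t)$, these identities implement the instruction in two layers of width $O(\nu)$.
\end{proof}

In particular, on a finite set $G_\tau=G$ for all small $\tau$. We will use three subroutines.

\emph{Tables.} A function of one variable which is affine on each of $n$ intervals is computed with $O(n)$ instructions, by testing the intervals in turn.

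\emph{Division.} Let $m>0$ be a constant and $0\le u<2^bm$. We obtain $\lfloor u/m\rfloor$ and the remainder with $O(b)$ instructions: for $i=b-1,\dots,0$, if $u\ge2^im$, subtract $2^im$ from $u$ and add $2^i$ to the quotient.

\emph{Arrays.} Any map $\{0,\dots,n-1\}\to\{0,\dots,2^\beta-1\}$ is computed with $O(\sqrt{n\beta})$ instructions. This is bit extraction \cite{bmm,bhlm}. If $n\le\beta$, use a table. Otherwise put $m=\lceil\sqrt{n/\beta}\rceil$ and store each block of $m$ consecutive values as the base $2^\beta$ digits of an integer. Divide the input by $m$, and use the quotient to find the right integer in a table. Then remove its digits one at a time by division, keeping the one whose position equals the remainder. The length is $O(\log n+n/m+m\beta)=O(\sqrt{n\beta})$.

The next lemma extends this to scattered integers. The hashing scheme is standard: it combines reduction modulo a prime \cite{fks}, universal hashing \cite{carter}, and a cascade of arrays as in \cite{muller}. Compressing the inputs before bit extraction is also the strategy of \cite{park}.

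\begin{lemma}\label{hash}
Let $S\subset\{0,\dots,2^b-1\}$ have $N\ge2$ elements. Any map $y:S\to\{0,\dots,K-1\}$ is computed by a program of length $O(\sqrt{N\log K}+b)$.
\end{lemma}
\begin{proof}
The product of the pairwise distances in $S$ is less than $2^{bN^2}$, so one of the first $bN^2$ primes does not divide it. Call this prime $p$, and note that $\log p=O(\log(bN))$. The program first reduces its input modulo $p$, which takes $O(b)$ instructions and is injective on $S$. We may thus assume that $S\subset\{0,\dots,p-1\}$.

Set $S_0=S$, and suppose that $S_j$ has $n_j\ge1$ elements. Choose $\alpha\in\{1,\dots,p-1\}$ and $\beta\in\{0,\dots,p-1\}$ uniformly, and let
\[
\phi_j(u)=\big((\alpha u+\beta)\bmod p\big)\bmod 2n_j.
\]
For $u\ne u'$, the pair $(\alpha u+\beta,\alpha u'+\beta)$ is uniform among pairs of distinct residues modulo $p$. Hence $\phi_j(u)=\phi_j(u')$ with probability at most $1/(2n_j)$. We can therefore fix $\alpha,\beta$ so that at most half of the elements of $S_j$ collide with another element of $S_j$. Let $S_{j+1}$ be the set of those which do. Form an array of length $2n_j$ holding $y(u)+1$ at position $\phi_j(u)$ for each $u\in S_j\setminus S_{j+1}$, and zero elsewhere.

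The program consults these arrays in order and returns the first nonzero entry minus one. This is correct, since $u\in S_j\setminus S_{j+1}$ finds zeros in the arrays before the $j$-th. As $n_j\le2^{-j}N$, there are at most $1+\log N$ arrays, and their total cost is $O(\sqrt{N\log K})$. Each $\phi_j$ takes two divisions of length $O(\log p)$. These contribute $O(\log N\log(bN))=O(\log^2N+\log^2b)=O(\sqrt N+b)$.
\end{proof}

The geometry of $X$ enters through the following lemma.

\begin{lemma}\label{keys}
Let $X\subset\R$ be finite with at least two points, and let $h=h(X)$.
\begin{enumerate}
\item[(i)] There is a set $Z\subset X$ with $|Z|\le h$ such that
\begin{equation}\label{origins}
\dist(x,Z)<2^{h+1}|x-x'|\qquad\text{for all distinct }x,x'\in X.
\end{equation}
\item[(ii)] For some $b=O(h+\log\log(4\Delta(X)))$, a program of length $O(b)$ maps $X$ injectively into $\{0,\dots,2^b-1\}$.
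\end{enumerate}
\end{lemma}
\begin{proof}
(i) Start with $Z=\emptyset$ and examine the ordered pairs $(x,x')$ of distinct points in order of nondecreasing length. If $Z$ is empty or the pair violates \eqref{origins}, select the pair and add $x$ to $Z$. At the end \eqref{origins} holds for every pair. If $(a_i,b_i)$ was selected before $(a_j,b_j)$, then
\[
|a_i-a_j|\ge2^{h+1}|a_j-b_j|\ge2^{h+1}|a_i-b_i|.
\]
Any $h+1$ selected pairs would thus be $h+1$ twins. Hence $|Z|\le h$.

(ii) Rescale so that the smallest distance in $X$ is $1$, and let $E=\lceil\log\log(4\Delta(X))\rceil$. Given $x\in X$, use tables of size $|Z|$ to find the nearest point $z\in Z$, with ties broken to the right, and its index. Compute the sign of $x-z$ and $u=|x-z|$. Either $u=0$ or $1\le u<2^{2^E}$. Set $e=0$ and, for $i=E-1,\dots,0$, execute
\[
\text{if }u\ge2^{2^i}\text{ then }(u,e)\leftarrow(2^{-2^i}u,\ e+2^i).
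\]
After step $i$ we have $u<2^{2^i}$. At the end, therefore, $|x-z|=2^eu$ with $0\le e<2^E$ and $u\in\{0\}\cup[1,2)$. Finally, compute $m=\lfloor2^{h+1}u\rfloor$ by division. All of this takes $O(h+E)$ instructions. One affine map packs the index of $z$, the sign, $e$ and $m$ into an integer with $O(h+E)$ bits.

Suppose that distinct points $x,x'$ give the same integer. If $m=0$, both equal $z$, which is impossible. Otherwise $|x-x'|<2^{e-h-1}\le2^{-h-1}\dist(x,Z)$, contradicting \eqref{origins}.
\end{proof}

For the lower bounds we need two standard counting estimates (compare \cite{goldberg,telgarsky,siegel}). We set $\sign(t)=1$ for $t\ge0$ and $\sign(t)=-1$ otherwise.

\begin{lemma}\label{count}
Given $M\ge1$ pairs $(z_i,t_i)\in\R^d\times\R$, the vector $(\sign(f(z_i)-t_i))_{i=1}^M$ takes at most $M^P2^{6P^2}$ values as $f$ ranges over $\Upsilon_P$. Moreover, for $f\in\Upsilon_P$ and $t\in\R$, the function $\sign(f-t)$ changes value fewer than $2^P$ times along any line.
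\end{lemma}
\begin{proof}
Warren's theorem \cite[Theorem 3]{warren} states that $n\ge P$ polynomials of degree at most $D$ in $P$ variables have at most $(4eDn/P)^P$ vectors of strict signs. Adding a small positive constant to each polynomial gives the same bound for our sign convention.

Fix an architecture with at most $P$ parameters. It has $U<P$ neurons. For each input and each of the $2^U$ ways of declaring the neurons active or inactive, the arguments of the neurons and the output are polynomials of degree at most $P$ in the parameters. Layer by layer, the signs of these polynomials determine the true activation pattern. Our vector is thus determined by the signs of at most $MP2^P$ polynomials. There are fewer than $2^P$ architectures, so it takes at most $2^P(4eMP2^P)^P\le M^P2^{6P^2}$ values.

For the second claim, the points of a line with a given activation pattern and a given value of $\sign(f-t)$ form an interval. There are at most $2^{U+1}\le2^P$ such intervals.
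\end{proof}

The following is the counting argument of \cite{siegel}, applied to several lines at once.

\begin{lemma}\label{cut}
Let $k\ge12$ and $T=2^{\lfloor k/2\rfloor}$. For $j=1,\dots,k$, let $z_{j,0},\dots,z_{j,T}$ be points listed in order along a line in $\R^d$. For all but a fraction $2^{-k^2/6}$ of the vectors $t\in\{0,\dots,T-1\}^k$, no network $f$ with at most $k/10$ parameters satisfies
\begin{equation}\label{cutting}
f(z_{j,t_j})=0,\quad f(z_{j,t_j+1})=1\qquad(j=1,\dots,k).
\end{equation}
\end{lemma}
\begin{proof}
Let $P=\lfloor k/10\rfloor$. There are $k(T+1)\le2^k$ points. By Lemma \ref{count}, the functions $f-\frac12$ with $f\in\Upsilon_P$ have at most $2^{kP+6P^2}$ sign patterns on them. Each pattern has fewer than $2^P$ changes on each line, so it is compatible with \eqref{cutting} for at most $2^{kP}$ vectors $t$. The fraction in question is therefore at most $2$ to the power
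\[
2kP+6P^2-k\lfloor k/2\rfloor\le0.26k^2-k(k-1)/2\le-k^2/6.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We start with an observation. If $X'$ is the image of $X$ under a map which multiplies each distance by a factor in $[\alpha,D\alpha]$, then
\begin{equation}\label{stable}
h(X')\le h(X)+\lceil\log D\rceil,\qquad\Delta(X')\le D\Delta(X).
\end{equation}
Indeed, from the preimages of $k>\lceil\log D\rceil$ twins we may keep any $k-\lceil\log D\rceil$ pairs, and these are twins in $X$.

To prove \eqref{upper}, we project onto a line, as in \cite{park,vardi}. Let $\xi$ be a standard Gaussian vector in $\R^d$ and $v\ne0$. Each of the events $|\xi\cdot v|<N^{-2}|v|$ and $|\xi\cdot v|>N|v|$ has probability at most $N^{-2}$. By a union bound over the $N(N-1)/2$ pairs, some map $x\mapsto\xi\cdot x$ satisfies the hypothesis of \eqref{stable} with $D=N^3$. Applying Lemma \ref{keys} to the projected set, and then Lemma \ref{hash}, we compute the labels from $\xi\cdot x$ by a program of length
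\[
O\big(\sqrt{N\log K}+h(X)+\log\log(4\Delta(X))+\log N\big).
\]
The last term is absorbed by the first. Alternatively, a table does the same with length $O(N)$. Lemma \ref{compile} turns the shorter program into a network of constant width which is exact on the projected set. Merging the projection into its first layer adds $O(d)$ parameters. This proves \eqref{upper}.

For the lower bound, first let $X'$ be any set of $N$ points and $P=P_K(X')$. Clearly $P\ge d$. Lemma \ref{count}, applied to the pairs $(x,t)$ with $x\in X'$ and $t\in\{0,\dots,K-1\}$, gives $K^N\le(NK)^P2^{6P^2}$. Put $S=\sqrt{N\log K}$. If $P\le N/2$, it follows that $S^2/2\le P\log N+6P^2\le2PS+6P^2$. Consequently
\begin{equation}\label{labels}
P_K(X')\ge\min\big\{N/2,\ \sqrt{N\log K}/6\big\}.
\end{equation}
If $h=h(X)<\max(12,\sqrt N)$, this proves \eqref{lower} with $X'=X$.

Otherwise let $(a_j,b_j)$ be $h$ twins, with the disjoint balls $B_j$ of \eqref{balls}. Let $\psi_j$ equal $1$ on the concentric ball of half the radius, vanish outside $B_j$, and be radially linear in between. Its Lipschitz constant is $2^{2-h}/|a_j-b_j|$. For $T=2^{\lfloor h/2\rfloor}$ and $t\in\{0,\dots,T-1\}^h$, define
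\[
\Phi_t(x)=x+\sum_{j=1}^ht_j\psi_j(x)(b_j-a_j).
\]
At any two given points, at most two terms of the sum are nonzero. The sum thus has Lipschitz constant at most $2T2^{2-h}\le2^{-h/4}\le2^{-\sqrt N/4}$, and $X'=\Phi_t(X)$ is a perturbation of the required size. With $z_{j,i}=a_j+i(b_j-a_j)$, we have $\Phi_t(a_j)=z_{j,t_j}$ and $\Phi_t(b_j)=z_{j,t_j+1}$. By Lemma \ref{cut}, $P_K(X')>h/10$ for all but a fraction $2^{-h^2/6}$ of the choices of $t$. Together with \eqref{labels}, this proves \eqref{lower}.

The last assertion follows from \eqref{upper}, \eqref{lower}, and \eqref{stable} with $D=3$.
\end{proof}

We conclude this section by verifying the claims made after Theorem \ref{main}. For even $N$, the set
\[
X=\{i+j2^{-N}:\ i=0,\dots,N/2-1,\ j=0,1\}
\]
has $h(X)=N/2$. However, one division recovers $i$ and $j$, and an array then gives $P_2(X)=O(\sqrt N)$. So the perturbation in \eqref{lower} is needed.

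Next let $12\le k\le N/2$. Any set of at least $\max(N,2^k)$ collinear points contains an $N$-point subset $X$ with $P_2(X)>k/10$: apply Lemma \ref{cut} to $k$ disjoint blocks of $T+1$ points, and add $N-2k$ further points. Apply this to $2^k$ consecutive powers of two, where $k\ge\log N$. The resulting set has $\log\log\Delta(X)\le k$. It also has $h(X)=1$, because powers of two with $a_1<a_2\ne b_2$ satisfy $|a_1-a_2|<a_2\le2|a_2-b_2|$. So the last term in \eqref{upper} is needed.

Finally, let $\delta\le1/N$. The same observation, applied to $\delta\mathbb Z\cap[0,1]$ with $k=\lfloor\min(N/2,\log(1/\delta))\rfloor$, combines with \eqref{labels} to give the lower bound in \eqref{worst}. (If $k<12$, then \eqref{labels} suffices.) The upper bound follows from \eqref{upper}, since $2^{h(X)}\le\max(2,\Delta(X))\le2/\delta$.

\section{Proof of the Approximation Bounds}\label{sec3}
In this section, implied constants and the number of registers may depend on $d,s,p,q,r$. Dyadic cubes are half-open, except on the upper faces of $\Omega$, so that each generation partitions $\Omega$. We write $\|\cdot\|_p$ for the norm of $L_p(\Omega)$, and for $p=\infty$ we always use the supremum norm.

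We first pass from programs to networks. For $p=\infty$ we use a version of the median trick of \cite{lu} (see also \cite{siegelrates,nagler}).

\begin{lemma}\label{median}
Let $f\in L_p(\Omega)$, with $f$ continuous if $p=\infty$. If $G$ is computed by a program of length $\ell$, then $E_{C\ell}(f)_p\le\|f-G\|_p$ for a constant $C$.
\end{lemma}
\begin{proof}
If $p<\infty$, truncate the networks $G_\tau$ of Lemma \ref{compile} at $\pm\sup_\Omega|G|$. They converge pointwise to $G$ as $\tau\to0$, and dominated convergence applies.

Let $p=\infty$. Extend $f$ and $G$ from $\Omega$ to $\R^d$ by first truncating each coordinate to $[0,1]$, which costs $O(1)$ instructions. Apply Lemma \ref{compile} on a bounded neighborhood of $\Omega$, and consider small shifts $z_0,\dots,z_{2d}\in\R^d$. For any $d+1$ distinct indices $i$ and any $\Lambda_i\in\mathcal L$, fix a nontrivial relation $\sum c_i\nabla\Lambda_i=0$. Then
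\[
\sum c_i\Lambda_i(x+z_i)=\sum c_i\Lambda_i(z_i)\qquad\text{for all }x.
\]
The right side is a nonconstant affine function of the shifts. We can therefore choose arbitrarily small shifts for which all of these finitely many sums are nonzero. Then, for small $\tau$ and every $x$, at most $d$ of the points $x+z_i$ satisfy $|\Lambda(x+z_i)|<\tau$ for some $\Lambda\in\mathcal L$. For $x\in\Omega$ it follows that $G_\tau(x+z_i)=G(x+z_i)$ for a majority of the indices. Hence the median of the numbers $G_\tau(x+z_i)$ differs from $f(x)$ by at most $\|f-G\|_\infty+\max_i|f(x+z_i)-f(x)|$. The median is a maximum of minima, so it is computed by a fixed ReLU network. The uniform continuity of $f$ completes the proof.
\end{proof}

We write a polynomial $\pi$ of degree less than $s$ on a cube $Q$ as $\sum a_\alpha y^\alpha$, where $y\in[0,1]^d$ is the local coordinate of $Q$. Suppose that $a$ and $y$ are held in registers. For any register $v$, we can extract $P$ binary digits of $y_i$ and add up $2^{-m}v$ over the positions $m$ of the nonzero digits. This computes $v\hat y_i$, where $0\le y_i-\hat y_i\le2^{-P}$. So $O(P)$ instructions compute $\hat\pi=\sum a_\alpha\hat y^\alpha$. By the equivalence of norms on polynomials,
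\begin{equation}\label{eval}
\|\pi-\hat\pi\|_{L_p(Q)}\lesssim2^{-P}\|\pi\|_{L_p(Q)}.
\end{equation}

The next lemma is the main step. We encode the function by a tree with $O(1)$ bits per node, in the spirit of \cite{cddd}. This tree may have depth of order $P^2$, so a short program cannot descend it from the root. Instead, we store $O(P)$ entry points as real parameters.

\begin{lemma}\label{tree}
Suppose that $\|f\|_p\le M$ and $e_n(f)_p\le Mn^{-r}$ for $1\le n\le P^2$. Then a program of length $O(P)$ computes a function $G$ with $\|f-G\|_p\lesssim MP^{-2r}$.
\end{lemma}
\begin{proof}
Normalize $M=1$ and let $J=\lfloor2\log P\rfloor$. For $0\le j\le J$, choose a piecewise polynomial $f_j$ on at most $2^j$ dyadic cubes with $\|f-f_j\|_p\le2\cdot2^{-jr}$. Let $\mathcal P_j$ be the common refinement of the partitions of $f_0,\dots,f_j$. Each of its cubes belongs to one of these partitions, so $|\mathcal P_j|\le2^{j+1}$.

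\emph{Quantization.} Put $G_{-1}=0$. On each $Q\in\mathcal P_j$, round the local coefficients of $f_j-G_{j-1}$ toward zero to integer multiples $n_{j,Q,\alpha}u_{j,Q}$ of the unit
\[
u_{j,Q}=2^{-j(r+1/p)}|Q|^{-1/p},
\]
and add the result to $G_{j-1}$ to obtain $G_j$. The rounding error is $O(u_{j,Q})$ on $Q$, so $\|f_j-G_j\|_p\lesssim2^{-jr}$. By the triangle inequality, also $\|f_j-G_{j-1}\|_p\lesssim2^{-jr}$; for $j=0$ this uses $\|f\|_p\le1$. The equivalence of norms shows that the vector $(n_{j,Q,\alpha})_{Q,\alpha}$ has $\ell_p$-norm $O(2^{j/p})$. It has $O(2^j)$ entries, so H\"older's inequality gives
\begin{equation}\label{unary}
\sum_{Q,\alpha}|n_{j,Q,\alpha}|\lesssim2^j.
\end{equation}

\emph{The tree.} Consider a state $(y,a,u)$, consisting of a local coordinate, a coefficient vector and a unit, with initial value $(x,0,1)$. We use the following nodes.
\begin{itemize}
\item A \emph{split} has $2^d$ children. It passes to the child corresponding to the subcube containing $y$, rewrites $y$ and $a$ in the local coordinates of that subcube, and multiplies $u$ by $2^{d/p}$.
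\item An \emph{addition} of type $(\alpha,\pm)$ has one child and replaces $a_\alpha$ by $a_\alpha\pm u$.
\item A \emph{rescaling} has one child and multiplies $u$ by $2^{-r-1/p}$.
\item A \emph{stop} has no children.
\end{itemize}
There are $O(1)$ types of nodes, and each can be executed with $O(1)$ instructions. We build the tree in stages, starting from $\mathcal P_0=\{\Omega\}$. On reaching $Q\in\mathcal P_j$ in stage $j$, we have $u=u_{j,Q}$, and we perform $|n_{j,Q,\alpha}|$ additions of the appropriate sign for each $\alpha$. If $j=J$, we stop. Otherwise we rescale and split down to the cubes of $\mathcal P_{j+1}$ inside $Q$. By \eqref{unary}, the tree has $O(P^2)$ nodes. At the stop reached by $x$, we have $G_J(x)=\sum a_\alpha y^\alpha$. The inputs which reach a node $v$ form a dyadic cube $Q_v$, and on $Q_v$ the state upon arrival is an affine function of $x$.

\emph{Entry points.} Process the nodes from the leaves upward. Whenever the part of a node's subtree which has not yet been detached has at least $P$ nodes, mark the node and detach that part. Mark the root as well. This cuts the tree into $O(P)$ pieces of at most $2^dP$ nodes, each rooted at a marked node. In each piece, replace detached children by stops and list the node types in preorder. Pad these lists to a common length $O(P)$, and encode each as the digits of an integer in a fixed base which is a power of two.

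The program first goes through the marked nodes, ancestors before descendants. If $x\in Q_v$, it loads the state upon arrival at $v$ and the integer encoding the piece rooted at $v$. This takes $O(1)$ instructions per marked node. The last load comes from the deepest marked node on the path of $x$, so the rest of that path lies in the loaded piece.

\emph{Decoding.} The program now reads the list one digit at a time. It keeps a counter $\kappa$, initially zero, of the subtrees still to be skipped. If $\kappa>0$, it replaces $\kappa$ by $\kappa-1$ plus the number of children of the node just read. If $\kappa=0$, it executes the node and sets $\kappa$ to the number of children preceding the chosen child. Once a stop has been executed, a flag prevents further changes to the state. This follows the path of $x$ to its end, with $O(1)$ instructions per digit.

Finally we evaluate the polynomial. By \eqref{eval}, the total error is at most $\|f-G_J\|_p+C2^{-P}\|G_J\|_p\lesssim P^{-2r}$.
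\end{proof}

\begin{proof}[Proof of Theorem \ref{adaptive}]
Apply Lemmas \ref{tree} and \ref{median} with $\lfloor P/C\rfloor$ in place of $P$, for a large constant $C$. If $P<C$, use the zero network.
\end{proof}

From now on we assume \eqref{endpoint}. For $f\in W^s(L_q(\Omega))$, write $\mu(D)=\int_Dg_f$. A \emph{ring} is a set $Q\setminus Q'$, where $Q'\subsetneq Q$ are dyadic cubes. Partitions into rings were used by Cohen, DeVore, Petrushev and Xu \cite{cdpx}, and the following lemma adapts their argument. When $d=1$, a ring consists of at most two intervals, and we allow a different constant on each.

\begin{lemma}\label{rings}
\begin{enumerate}
\item[(i)] If $D$ is a dyadic cube or a ring, there is a polynomial $\pi_D$ of degree less than $s$ with $\|f-\pi_D\|_{L_p(D)}\lesssim\mu(D)^{1/q}$.
\item[(ii)] A dyadic cube $Q_0$ with $\mu(Q_0)>\eta>0$ can be partitioned into $O(\mu(Q_0)/\eta)$ dyadic cubes and rings $D$ with $\mu(D)\le\eta$.
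\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $d=1$, then $s=q=1$ and $p=\infty$, and the claim follows by integrating $f'$. Let $d\ge2$. Suppose first that $D$ is a cube, or a cube with one child or one grandchild removed. Up to scaling and translation, these are finitely many connected Lipschitz domains. On each, the estimate follows from the Sobolev embedding and the Poincar\'e inequality of order $s$, with only the derivatives of order $s$ on the right. By \eqref{endpoint}, that inequality is invariant under scaling.

For a general ring, let $Q=Q_0\supset\dots\supset Q_k=Q'$ be the cubes of successive generations, and put $D_i=Q_i\setminus Q_{\min(i+2,k)}$ for $0\le i<k$. Let $\pi_i=\pi_{D_i}$ and $\epsilon_i=\mu(D_i)^{1/q}$. The sets $D_i$ cover $D$ with overlap at most two, so $\|\epsilon\|_{\ell_q}^q\le2\mu(D)$. Since $D_i\cap D_{i+1}$ contains a child of $Q_{i+1}$,
\[
\sup_{Q_{i+1}}|\pi_i-\pi_{i+1}|\lesssim|Q_i|^{-1/p}(\epsilon_i+\epsilon_{i+1}).
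\]
Telescoping gives
\[
\|f-\pi_0\|_{L_p(D_j)}\lesssim\sum_{i\le j}2^{-d(j-i)/p}\epsilon_i.
\]
For $p<\infty$, Young's inequality bounds the $\ell_p$-norm of the right side by $C\|\epsilon\|_{\ell_p}\le C\|\epsilon\|_{\ell_q}$. For $p=\infty$, the right side is at most $\|\epsilon\|_{\ell_1}$, and $q=1$. So we may take $\pi_D=\pi_0$.

(ii) To process a cube $Q$ with $\mu(Q)>\eta$, choose a smallest dyadic cube $Q'\subset Q$ with $\mu(Q\setminus Q')\le\eta$. Keep $Q\setminus Q'$ if it is nonempty, keep the children of $Q'$ of mass at most $\eta$, and process the other children. Since $\mu$ is absolutely continuous, $Q'$ exists and the recursion starting from $Q_0$ terminates.

Let $m=\mu(Q_0)/\eta$. The leaves of the recursion tree are disjoint cubes of mass greater than $\eta$. There are thus at most $m$ leaves, and at most $m$ branching nodes. If $Q$ has exactly one successor $Q''$, then $\mu(Q\setminus Q'')>\eta$ by minimality. These sets $Q\setminus Q''$ are disjoint, so there are at most $m$ such nodes. Each node contributes at most $2^d+1$ sets.
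\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{ri}]
It suffices to prove \eqref{riupper} for $f\ne0$. Let
\[
\omega_j=\int_0^{2^{1-j}}g_f^*,\qquad A=\sum_{j=1}^Pj^{\theta-1}\omega_j.
\]
Every set of volume at most $2^{1-j}$ has $\mu$-mass at most $\omega_j$. Since $k^\theta\le\sum_{j\le k}j^{\theta-1}\le k^\theta/\theta$, we have $A\asymp I_P(g_f)$. The terms $j^{\theta-1}\omega_j$ are nonincreasing, so
\begin{equation}\label{masses}
\mu(\Omega)\le A,\qquad\omega_P\le AP^{-\theta},\qquad\sum_{j=1}^{3P}j^{\theta-1}\omega_j\le3A.
\end{equation}
In particular, $\|f\|_p\lesssim A^{1/q}$. For every $P\ge1$ we will construct a program of length $O(P)$ with error $O(A^{1/q}P^{-2s/d})$. As $I_P$ is nondecreasing in $P$, this gives \eqref{riupper} as in the proof of Theorem \ref{adaptive}.

Put $\eta=AP^{-1-\theta}$, and call a cube of generation $3P$ \emph{singular} if its mass exceeds $\eta$. There are at most $P^{1+\theta}\le P^2$ singular cubes. Their union has volume at most $P^22^{-3P}\le2^{-P}$, and hence mass at most $\omega_P\le P\eta$. By Lemma \ref{rings}, it splits into $O(P)$ cubes and rings $D$ on which the polynomials $\pi_D$ have total error
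\[
O(P^{1/p}\eta^{1/q})=O(A^{1/q}P^{-2s/d}).
\]
A program of length $O(P)$ tests these sets in turn, loads the local coordinate and the coefficients for the one containing $x$, and then evaluates once. For a ring we use the coordinates of its outer cube. A ring contains a child of that cube, so \eqref{eval} holds on rings too, and the evaluation error is $O(2^{-P}A^{1/q})$.

To treat the rest of $\Omega$, let $\tilde f$ equal $\pi_Q$ on each singular cube $Q$, and $f$ elsewhere. Let $Q$ have generation at most $3P$. Lemma \ref{rings}(i) and $q\le p$ give $\|\tilde f-f\|_{L_p(Q)}\lesssim\mu(Q)^{1/q}$, and hence
\begin{equation}\label{local}
\|\tilde f-\pi_Q\|_{L_p(Q)}\lesssim\mu(Q)^{1/q}.
\end{equation}
Also $\|\tilde f\|_p\lesssim A^{1/q}$. By Lemma \ref{tree} with $r=s/d$, it remains to show that
\begin{equation}\label{goal}
e_n(\tilde f)_p\lesssim A^{1/q}n^{-s/d}\qquad(1\le n\le P^2).
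\end{equation}

Fix such an $n$, and put $\lambda=A/n$ and $\ell_0=\lceil(\log n)/d\rceil\le2P$. For a cube $Q$ of generation $\ell$, let $j(Q)=\max(1,\ell-\ell_0+1)$. Call $Q$ \emph{heavy} if $\mu(Q)>\lambda j(Q)^{1-\theta}$. Each generation has at most $n$ heavy cubes. For $j\ge1$, those of generation $\ell_0+j-1$ therefore have total volume at most $2^{1-j}$ and total mass at most $\omega_j$. It follows that there are at most $j^{\theta-1}\omega_j/\lambda$ of them. The generations below $\ell_0$ contain at most $2n$ cubes altogether. By \eqref{masses}, there are at most $5n$ heavy cubes of generation less than $3P$. Starting from $\Omega$ and splitting these cubes, we obtain a partition $\mathcal P$ with at most $6\cdot2^dn$ elements.

A heavy cube of generation $3P$ has mass greater than $\lambda P^{1-\theta}\ge\eta$. It is thus singular, and $\tilde f$ is a polynomial on it. So only cubes of $\mathcal P$ which are not heavy contribute to the error. If $p=\infty$, then $\theta=q=1$, and \eqref{local} bounds the error by $C\lambda=CA/n$.

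Let $p<\infty$. A cube $Q\in\mathcal P$ with $j(Q)\ge j\ge2$ lies in a heavy cube of generation $\ell_0+j-2$. Hence
\[
\sum_{Q\in\mathcal P}\mu(Q)j(Q)^\theta\le\sum_{j\ge1}j^{\theta-1}\sum_{Q\in\mathcal P,\ j(Q)\ge j}\mu(Q)\le\omega_1+\sum_{j=2}^{3P+1}j^{\theta-1}\omega_{j-1}\le4A.
\]
Since $(1-\theta)(p/q-1)=\theta$, a cube which is not heavy satisfies $\mu(Q)^{p/q}\le\lambda^{p/q-1}\mu(Q)j(Q)^\theta$. By \eqref{local}, the error is at most $C(\lambda^{p/q-1}A)^{1/p}=CA^{1/q}n^{-s/d}$.

In both cases \eqref{goal} follows on replacing $n$ by $\lfloor n/(6\cdot2^d)\rfloor$, and using the partition $\{\Omega\}$ when this is zero.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{ri}]
Fix $g\ne0$ with $\|g\|_Y\le1$. We will place bumps at random at $P$ different scales. Let $U_j=(2^{-j},2^{1-j})$ for $1\le j<P$ and $U_P=(0,2^{1-P})$, and put
\[
a_j=\int_{U_j}g^*,\qquad A=\sum_{j=1}^Pj^\theta a_j\asymp I_P(g).
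\]
The only property of $Y$ we use is that $\|v\|_Y\le\|g\|_Y$ whenever $\int_0^uv^*\le\int_0^ug^*$ for all $u$ \cite[Chapter 2, Section 4]{bennett}. Averaging $g^*$ over each $U_j$ gives a nonincreasing function which is at least $2^{j-1}a_j$ on $U_j$. By concavity, its primitive lies below that of $g^*$. Consequently $\|v\|_Y\le1$ whenever
\begin{equation}\label{admissible}
|v|\le\sum_{j=1}^P2^{j-1}a_j\mathbf 1_{V_j}\qquad\text{for disjoint sets $V_j$ with }|V_j|\le2^{-j}.
\end{equation}

\emph{The test functions.} Let $\Gamma$ be a large constant, and put $\lambda=A/(\Gamma P^2)$ and $\lambda_j=\lambda j^{1-\theta}$. Choose disjoint cubes $R_1,\dots,R_P\subset\Omega$ of volumes $c_02^{-j/2}$, where $c_0=c_0(d)\le1$. Let
\[
m_j=\big\lfloor(a_j/\lambda_j)^{1/d}\big\rfloor^d,\qquad S_j=\big\lceil2^{(4+j/2)/d}\big\rceil^d,
\]
and ignore the indices with $m_j=0$. Divide $R_j$ into $m_j$ equal cubes, called \emph{cells}, and divide each cell into $S_j$ equal cubes, called \emph{slots}. A slot of $R_j$ has volume $v_j\gtrsim2^{-j}\lambda_j/a_j$. Give each cell of $R_j$ the weight $j$. Since $m_j\ge2^{-d}a_j/\lambda_j-1$, the total weight satisfies
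\begin{equation}\label{weight}
H=\sum_{j=1}^Pjm_j\ge(2^{-d}\Gamma-1)P^2.
\end{equation}
The total number of slots is at most $2^{d+4+P/2}A/\lambda\le\Gamma2^{d+4+3P}$.

Fix a smooth function $\phi$ supported in $(0,1)^d$ and equal to $1$ on $\Omega_0=[\frac14,\frac34]^d$. In each cell, choose one slot uniformly and independently. In each chosen slot of $R_j$, place a copy of $\phi$ scaled to the slot and multiplied by
\[
\eta_j=c_1\lambda_j^{1/q}v_j^{-1/p}.
\]
Let $f$ be the sum of these bumps. The chosen slots of $R_j$ have total volume at most $2^{-j}$, and on them
\[
g_f\lesssim\eta_j^qv_j^{-\theta}=c_1^q\lambda_j/v_j\lesssim c_1^q2^ja_j.
\]
If the constant $c_1$ is small enough, then \eqref{admissible} shows that $\|g_f\|_Y\le1$ for every choice of slots.

\emph{Counting.} Fix $\xi\in\Omega_0$, and sample each slot at the point with local coordinate $\xi$. For $F\in\Upsilon_P$, record the sign of $F-\eta_j/2$ at the samples in $R_j$, for all $j$. By Lemma \ref{count}, at most $2^{(\log\Gamma+d+13)P^2}$ patterns occur. By \eqref{weight}, we can fix $\Gamma=\Gamma(d)$ so that this is at most $2^{H/8-1}$. Then also $H\ge P^2$.

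Say that a pattern \emph{matches} a cell if it is positive at the chosen slot and negative at the other slots of the cell. A fixed pattern matches a cell of weight $j$ with probability at most $1/S_j\le2^{-j/2}/16$, independently of the other cells. There are at most $H$ cells. By a union bound over sets of cells, the probability that the matched cells have total weight at least $H/2$ is at most
\[
2^{-H/4}(1+1/16)^H\le2^{-H/8}.
\]
With probability at least $1/2$, therefore, every $F\in\Upsilon_P$ leaves cells of total weight at least $H/2$ unmatched. Each unmatched cell of $R_j$ contains a sample at which $|F-f|\ge\eta_j/2$.

If $p=\infty$, then $\eta_j=c_1\lambda$, and so some $f$ has $E_P(f)_\infty\gtrsim AP^{-2}$. If $p<\infty$, then $v_j\eta_j^p=c_1^p\lambda^{p/q}j$. Assign any network $F_f\in\Upsilon_P$ to each of the finitely many functions $f$. Integrating over $\xi\in\Omega_0$ and taking expectations, we obtain
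\[
\mathbb E\|f-F_f\|_p^p\ge|\Omega_0|\,(c_1/2)^p\lambda^{p/q}H/4\gtrsim\lambda^{p/q}P^2.
\]
Hence some $f$ has $E_P(f)_p\gtrsim\lambda^{1/q}P^{2/p}\asymp A^{1/q}P^{-2s/d}$. Taking the supremum over $g$ completes the proof.
\end{proof}

\end{document}
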